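# Optimal resampling for bagged nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even with the best resample size, the bagged nearest neighbour classifier has larger asymptotic regret than the optimally weighted nearest neighbour classifier. We ask whether this loss can be removed by drawing the resamples differently, using the features in any way but not the labels. We show that the best attainable regret ratio is a constant $\kappa_d$, given by a variational problem over stationary random sets in $\mathbb R^d$, and that $\kappa_d=1$ if and only if $d\le2$. In the plane, an optimal scheme resamples along rectangular grids with a fixed diagonal and a random aspect ratio. For $d\ge3$ the obstruction is geometric: the Epanechnikov kernel is not the mean Voronoi cell of any stationary point process. Finally, among Bernoulli schemes, which ignore the features, a nonrandom sampling fraction is optimal if and only if $d\le4$.

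## 1. Introduction

Bagging [Breiman (1996)] trains a classifier on many resamples of the data and takes a vote. For the 1-nearest neighbour classifier its effect is unusually transparent. The vote is a weighted nearest neighbour classifier with roughly geometric weights, and small resamples turn an inconsistent procedure into one with the optimal rate of convergence [Hall and Samworth (2005), Biau, Cérou and Guyader (2010)].

Samworth (2012) found the asymptotically optimal nonnegative weights, and they are not geometric. His results imply that optimally tuned bagging has a regret about 25% too large when $d=1$ and 8% too large when $d=2$, whether the resamples are drawn with or without replacement. Is this the price of voting over 1-nearest neighbour classifiers, or only of drawing the resamples uniformly? In other words, *can bagging reproduce the optimally weighted classifier?*

Our first aim is to find the best that bagging can do when the resamples may depend arbitrarily on the features. Theorem 1 builds a scheme from a stationary point process and gives its exact asymptotic regret. Theorem 3 shows that no other scheme improves on these uniformly over the populations. The statistical question thus becomes one about the distance from the origin to a stationary random set.

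Our second aim is to settle that question. In the plane, take a randomly placed rectangular grid with sides

$$2\cos\Theta\ \text{ and }\ 2\sin\Theta,\qquad\text{where $\Theta$ has density }\tfrac4\pi\sin^2(2\theta)\text{ on }(0,\pi/2).\tag{1.1}$$

Scale it to the local density of the data, and select one observation near each grid point. Bagging over such resamples attains the regret of the optimal weights, including the constant (Corollary 2). A similar scheme works on the line. For $d\ge3$, however, no scheme works (Theorem 4). The table gives the limiting ratios of regret to that of the optimal weights, with every method optimally tuned.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $k$-nearest neighbours | 1.060 | 1.082 | 1.088 |
| Ordinary bagging | 1.247 | 1.082 | 1.039 |
| Bagging along grids | 1 | 1 | 1.011 |

Section 3 considers schemes that ignore the features. All longer proofs are in the Appendix.

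Later work on nearest neighbour ensembles has addressed stability [Sun, Qiao and Cheng (2016)], computation [Xue and Kpotufe (2018), Duan, Qiao and Cheng (2018)] and learned projections [Hofmeyr (2025)]. Demirkaya et al. (2024) reduce the bias by combining two resample sizes, with a negative coefficient that a vote cannot supply. We know of no previous optimisation of the regret over the law of the resample. Viewing a randomised ensemble as a kernel method is familiar from random forests [Scornet (2016)], and Rahimi and Recht (2007) used grids of random pitch to represent product kernels. Lachièze-Rey and Molchanov (2015) discuss general criteria for realising contact distributions by random sets. Theorem 4 decides a particular stationary problem of this kind.

## 2. Main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{0,1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The norm is Euclidean, $B(x,r)$ is a closed ball and $a_d$ is the volume of $B(0,1)$. We write $\tau=n^{-2/(d+4)}$, and $c,C$ denote positive constants that may change from line to line. We assume the following.

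**(A.1)** $\mathcal R\subset\mathbb R^d$ is a compact $d$-dimensional manifold with boundary, and $\mathcal S=\{x\in\mathcal R:\eta(x)=1/2\}$ is nonempty.

**(A.2)** On an open set containing $\mathcal R$, $X$ has a positive density $f$, and $f$ and $\eta$ are twice continuously differentiable. Also $\mathbb E\|X\|^r<\infty$ for some $r>0$.

**(A.3)** $\nabla\eta\ne0$ on $\mathcal S$, and the restriction of $\eta$ to $\partial\mathcal R$ has nonzero gradient on $\mathcal S\cap\partial\mathcal R$.

These are the conditions of Samworth (2012), with smoothness required near all of $\mathcal R$. The *regret* of a classifier $\hat C$ is

$$\mathcal E(\hat C)=\int_{\mathcal R}|2\eta(x)-1|\;\mathbb P\{\hat C(x)\ne 1_{\{\eta(x)\ge1/2\}}\}\,f(x)\,dx .$$

A *scheme* draws a nonempty random subset of the training sample, with a law that may depend on $X_1,\dots,X_n$ but not on the labels or on the point to be classified. Let $W_i(x)$ be the probability, given the data, that $X_i$ is the resampled point nearest to $x$, with ties broken by index. With infinitely many resamples, the bagged classifier is

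$$\hat C_n(x)=1_{\{S_n(x)\ge1/2\}},\qquad S_n(x)=\sum_{i=1}^nW_i(x)Y_i.$$

To describe the benchmark, put $b=d^{-1}f^{-2/d}(\nabla\eta\cdot\nabla f/f+\Delta\eta/2)$ and

$$B_1=\int_{\mathcal S}\frac{f}{4\|\nabla\eta\|}\,d\mathrm{Vol}^{d-1},\qquad B_2=\int_{\mathcal S}\frac{f\,b^2}{\|\nabla\eta\|}\,d\mathrm{Vol}^{d-1}.$$

Our $B_2$ is $(1+2/d)^2a_d^{4/d}$ times that of Samworth (2012). Suppose that the $i$th nearest neighbour receives a deterministic weight $w_i$, where $\sum w_i=1$ and $0\le w_i\le C\tau^2e^{-c\tau^2i}$. A special case of his Theorem 1 says that the regret is then asymptotic to

$$B_1\sum_iw_i^2+B_2\Big[\frac{d}{(d+2)(a_dn)^{2/d}}\sum_i\{i^{1+2/d}-(i-1)^{1+2/d}\}w_i\Big]^2.\tag{2.1}$$

For a probability density $K$ on $\mathbb R^d$ and $t>0$, let

$$V(K)=\int K^2,\qquad M(K)=\int\|v\|^2K(v)\,dv,\qquad\gamma(K,t)=\frac{B_1V(K)}t+B_2M(K)^2t^{4/d}.$$

When $B_2>0$, substituting his optimal weights in (2.1) shows that the optimally weighted classifier $\hat C_n^*$ satisfies

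$$\tau^{-2}\mathcal E(\hat C_n^*)\to\min_t\gamma(K^*,t),\qquad K^*(v)=\frac{d+2}{2a_d}(1-\|v\|^2)_+.$$

Here $K^*$ is the Epanechnikov kernel. The ratio of $\min_t\gamma(K,t)$ to this limit is

$$\kappa(K)=\Big\{\frac{V(K)}{V(K^*)}\Big\}^{4/(d+4)}\Big\{\frac{M(K)}{M(K^*)}\Big\}^{2d/(d+4)},$$

which depends neither on the populations nor on the scale of $K$.

We say that a stationary random closed set $\Xi$ has *kernel* $K$ if $K$ is a radial density and $\mathrm{dist}(0,\Xi)$ is distributed as $\|v\|$ for $v\sim K$. Applying an independent, uniformly distributed orthogonal map makes $\Xi$ isotropic without changing its kernel. For an isotropic point process of finite intensity $\lambda$, $K(v)$ is $\lambda$ times the Palm probability that $v$ lies in the Voronoi cell of the origin. Ordinary bagging corresponds to the Poisson process, with $K(v)=e^{-a_d\|v\|^d}$. See Schneider and Weil (2008) for background on random sets and tessellations.

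A *net* is a stationary, isotropic point process $Z$ of finite intensity for which $\mathrm{dist}(\cdot,Z)$ is bounded by a constant. Given a net and $t>0$, set

$$k=tn^{4/(d+4)},\qquad h=(k/n)^{1/d},\qquad\zeta=h/\log n,\qquad g=\max(\hat f,1/n)^{-1/d}.$$

Here $\hat f$ is a kernel density estimate with a smooth, compactly supported kernel and bandwidth $n^{-1/(d+4)}$. A resample is drawn as follows.

1. Tile $\mathbb R^d$ with cubes of side $\sqrt h$, shifted uniformly at random.
2. In the tile with centre $y$, keep the points of an independent copy of $hg(y)Z$ that fall in the tile. Call these points *targets*.
3. Let each target independently pick a training point uniformly from those within distance $\zeta$, if there are any. The picked points form the resample. If none is picked, use the whole sample.

**Theorem 1.** *Assume (A.1)–(A.3), and let $Z$ be a net with kernel $K$. Then the scheme above satisfies $n^{4/(d+4)}\mathcal E(\hat C_n)\to\gamma(K,t)$.*

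The appearance of the same function $b$ as for weighted nearest neighbours deserves comment. Inside a tile the targets are homogeneous, so the term $\nabla\eta\cdot\nabla f/f$ must come from the rare occasions when $x$ is near the edge of a tile. Its coefficient is nevertheless the same for every net. The reason is that the vector from $x$ to the nearest point of a set is minus half the gradient of the squared distance to the set.

Now let $Z$ be the grid $2A_1\mathbb Z\times\dots\times2A_d\mathbb Z$, uniformly shifted and rotated. For $d\ge2$, take $(A_1^2,\dots,A_d^2)\sim\mathrm{Dirichlet}(\frac32,\dots,\frac32)$, which gives (1.1) when $d=2$. Before rotation, the grid point nearest the origin has density

$$\mathbb E\prod_{j=1}^d\frac{1_{\{A_j\ge|v_j|\}}}{2A_j}\ \propto\ \mathrm{Vol}^{d-1}\Big\{u:\sum_ju_j=1,\ u_j\ge v_j^2\text{ for all }j\Big\}\ \propto\ (1-\|v\|^2)_+^{d-1}.$$

For $d=1$, give $A_1$ the density $3a^2$ on $(0,1)$. The same expectation is then $\frac34(1-v^2)_+$, an instance of Khinchine's representation of unimodal densities. These grids are nets, so Theorem 1 has the following consequence.

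**Corollary 2.** *Assume (A.1)–(A.3) and $B_2>0$. For the grid scheme with $t$ chosen optimally,*

$$\frac{\mathcal E(\hat C_n)}{\mathcal E(\hat C_n^*)}\to\begin{cases}1,&d=1,2,\\ (49/33)^{4/7}(7/9)^{6/7}\approx1.011,&d=3.\end{cases}$$

For $d\le2$ the optimal choice is $k\sim k^*/a_d$, where $k^*$ is the number of positive weights of $\hat C_n^*$. The two classifiers therefore pose the same tuning problem.

Define $\kappa_d=\inf\kappa(K)$, where the infimum is over the kernels of all stationary random closed sets in $\mathbb R^d$.

**Theorem 3.** *Let $d\ge1$.*

*(a) For every $\kappa>\kappa_d$ there is a net whose scheme, with $t$ chosen optimally, satisfies $\lim\mathcal E(\hat C_n)/\mathcal E(\hat C_n^*)<\kappa$ whenever (A.1)–(A.3) hold and $B_2>0$.*

*(b) For every $\kappa\in(0,\kappa_d)$ there is a family of such distributions, sharing the law of $X$ and the values of $B_1$ and $B_2$, with the following property. Every sequence of schemes satisfies $\limsup\mathcal E(\hat C_n)/\mathcal E(\hat C_n^*)>\kappa$ at some member of the family.*

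Part (b) assumes no stationarity or locality of the scheme. It allows the scheme to know $f$, $B_1$ and $B_2$, and the unfavourable distribution does not vary with $n$.

**Theorem 4.** *The Epanechnikov kernel is the kernel of a stationary random closed set in $\mathbb R^d$ if and only if $d\le2$. Moreover, $\kappa_1=\kappa_2=1$, while $\kappa_d>1$ for every $d\ge3$.*

The kernel $K^*$ puts mass of order $\varepsilon^2$ within distance $\varepsilon$ of the unit sphere. A polytope inside the unit ball has volume only $O(\varepsilon^d)$ there, which suggests the threshold $d=2$. The difficulty is that rare Voronoi cells with very many faces could make up the deficit. We exclude this using the behaviour of $K^*$ at the *origin*, which limits how crowded the points can be.

The gap for $d\ge3$ comes from a compactness argument, and we do not know its size. It is small: $\kappa_3<1.011$, and the Poisson process shows that $\kappa_d\to1$ as $d\to\infty$.

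## 3. Resampling without the features

A simpler modification of bagging is to randomise the sampling fraction. For each resample, draw $q$ from a compactly supported distribution $\mu$ on $(0,\infty)$. Then include each observation independently with probability $q\tau^2$, conditionally on the resample being nonempty. The weights are mixtures of geometric ones, and (2.1) gives

$$\tau^{-2}\mathcal E(\hat C_n)\to B_1\,\mathbb E\frac{qq'}{q+q'}+B_2\,a_d^{-4/d}\,\Gamma(1+2/d)^2\,(\mathbb Eq^{-2/d})^2,\tag{3.1}$$

where $q,q'$ are independent with law $\mu$.

**Proposition 5.** *Assume (A.1)–(A.3) and $B_2>0$. The limit (3.1) is minimised by a point mass if and only if $d\le4$.*

Thus the gains in Corollary 2 cannot be had by varying the sampling fraction. For $d\ge5$, on the other hand, optimally tuned ordinary bagging is improved by occasionally drawing a much larger resample.

## Appendix

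### Proof of Theorem 1

We fix a typical set of features, find the mean and variance of $S_n(x)$, and integrate a normal approximation across $\mathcal S$. Write $\mathbb E^*$ for expectation over the resampling, and $V,M$ for $V(K),M(K)$. Error terms are uniform in $x\in\mathcal R$. For fixed $x$, ties in distance between nearby training points have probability zero, and we ignore them.

*Step 1: A typical sample.* Sets defined by at most three polynomial inequalities of degree at most two form a Vapnik–Chervonenkis class. Let $P$ and $P_n$ be the true and empirical laws of $X$. By the relative deviation inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], with probability $1-O(n^{-2})$ every such set $A$ satisfies

$$|P_n(A)-P(A)|\le C\{P(A)\log n/n\}^{1/2}+C\log n/n.\tag{1}$$

By Bernstein's inequality on a fine grid, with the same probability $\hat f-f$ and $\nabla\hat f-\nabla f$ are uniformly $o(1)$ near $\mathcal R$. We work on these events, since their complement contributes $o(\tau^2)$ to the regret.

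Note that $n\zeta^d=k/\log^dn$ and $k^{-1/2}\asymp h^2$. Hence, for $p$ near $\mathcal R$, the ball $B(p,\zeta)$ contains $na_d\zeta^df(p)\{1+o(1)\}$ training points. Moreover, on any set defined by two inequalities as above, the law of the point picked by $p$ differs from the uniform law on $B(p,\zeta)$ by

$$O\big(\zeta+h^2\log^{(d+1)/2}n\big)=o(h).\tag{2}$$

Since $Z$ is a net, there is a constant $D$ such that $B(x,Dh/2)$ always contains at least two targets. Only targets in $B(x,Dh)$ can then affect $S_n(x)$, and their intensity is $O(h^{-d})$. Call the tiling *interior* if $B(x,Dh)$ lies in a single tile. This fails with probability $O(\sqrt h)$.

*Step 2: The mean.* We show that

$$\sum_iW_i(x)\eta(X_i)-\eta(x)=Mh^2b(x)+o(h^2).\tag{3}$$

Let $N$ be the resampled point nearest $x$, and let $\varphi$ be the second-order Taylor polynomial of $\eta-\eta(x)$ at $x$. The left side of (3) is $\mathbb E^*\varphi(N)+o(h^2)$. Define $\tilde N$ in the same way as $N$, but with each target $p$ picking a uniform point of $B(p,\zeta)$.

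Replace the picks by uniform ones, one target at a time. Given the other picks, let the nearest of them be at distance $r$ from $x$, with $\varphi$-value $\varphi_0$. As a function of the current pick $y$, the $\varphi$-value of the nearest point is

$$\varphi_0+\{\varphi(y)-\varphi_0\}1_{\{\|y-x\|<r\}}.$$

Here $|\varphi(y)-\varphi_0|=O(h)$. Integrating (2) over level sets shows that each replacement changes the expectation by $o(h^2)$. The expected number of targets in $B(x,Dh)$ is $O(1)$, so $\mathbb E^*\varphi(N)=\mathbb E^*\varphi(\tilde N)+o(h^2)$.

Let $m(x)=\mathbb E^*\|\tilde N-x\|^2$. This is the mean squared distance from $x$ to a random set whose law does not depend on $x$. The nearest point is almost surely unique, so

$$\mathbb E^*(\tilde N-x)=-\tfrac12\nabla m(x).\tag{4}$$

Let $T$ be the tiling translated by $-x$. Its law does not depend on $x$. Let $y_1,\dots,y_J$, with $J\le2^d$, be the centres of its tiles that meet $B(0,Dh)$. By stationarity of $Z$,

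$$m(x)=h^2\,\mathbb E^*\Psi_T\{g(x+y_1),\dots,g(x+y_J)\}$$

for functions $\Psi_T$ that do not depend on $x$. Their arguments stay in a fixed compact subset of $(0,\infty)$.

For interior $T$ we have $\Psi_T(a)=\mathbb E\min_{z\in Z}\|az+e_z\|^2$, where the $e_z$ are independent and uniform on $B(0,1/\log n)$. The minimiser satisfies $\|z\|=\mathrm{dist}(0,Z)+O(1/\log n)$. Therefore $\Psi_T(a)=Ma^2+o(1)$ and

$$\Psi_T'(a)=2\,\mathbb E\{z\cdot(az+e_z)\}=2Ma+o(1).$$

For all other $T$, the function $\Psi_T$ is Lipschitz with a bounded constant. Indeed, changing one argument by $\delta$ moves each relevant point by $O(\delta)$ in units of $h$. Because the intensity is finite, the probability that one of these points enters or leaves its tile is also $O(\delta)$. These tilings thus contribute $O(h^{5/2})$ to $\nabla m$.

It follows that $\nabla m=Mh^2\nabla(f^{-2/d})+o(h^2)$. By (4), and by isotropy on interior tilings,

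$$\mathbb E^*(\tilde N-x)=\frac{Mh^2}{d\,f^{2/d}}\frac{\nabla f}f+o(h^2),\qquad\mathbb E^*(\tilde N-x)(\tilde N-x)^T=\frac{Mh^2}{d\,f^{2/d}}I+o(h^2).$$

This proves (3).

*Step 3: The variance.* We show that

$$\max_iW_i(x)=O(1/k),\qquad k\sum_iW_i(x)^2\to V.\tag{5}$$

Let $\lambda$ and $\mathbb P^0$ be the intensity and Palm law of $Z$, and put

$$K^\xi(v)=\lambda\,\mathbb P^0\{\|v\|\le\mathrm{dist}(v,Z)+\xi\}.$$

This function is radial, nonincreasing in $\|v\|$, bounded by $\lambda$ and compactly supported. It decreases to $K$ as $\xi\downarrow0$, and $K^\xi(v')\le K^{\xi+2\|v-v'\|}(v)$.

For $N=X_i$ to occur, $X_i$ must be picked by a target $p\in B(X_i,\zeta)$ that is at most $2\zeta$ further from $x$ than the nearest target. Consider an interior tiling whose tile at $x$ has scale $s'=hg(y)$. By Campbell's formula, targets with the latter property have intensity $s'^{-d}K^{2\zeta/s'}\{(p-x)/s'\}$. Put $s=hf(x)^{-1/d}$, so that $s'/s\to1$ and $nf(x)s^d=k$. Using the counts from Step 1, we obtain, for some $\xi_n\to0$,

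$$W_i(x)\le\bar W_i:=k^{-1}\big[K^{\xi_n}\{(X_i-x)/s\}+\xi_n\big]1_{\{\|X_i-x\|\le Dh\}}.$$

The upper level sets of this bound are balls, so (1) gives $\sum\bar W_i\to1$ and $k\sum\bar W_i^2\to V$. Since $\sum W_i=1$,

$$0\le k\sum_i(\bar W_i^2-W_i^2)\le2k\max_i\bar W_i\,\sum_i(\bar W_i-W_i)\to0.$$

This proves (5).

*Step 4: The regret.* Recall that $h^2=t^{2/d}\tau$ and $k=t/\tau^2$. Let $n\to\infty$ and $x\to x_0\in\mathcal S$. By (3), (5) and Lindeberg's theorem, the conditional law of $\{S_n(x)-\eta(x)\}/\tau$ tends to that of

$$G_{x_0}\sim N\big(Mt^{2/d}b(x_0),\,V/(4t)\big).$$

By Hoeffding's inequality, the probability of disagreeing with the Bayes classifier at any $x\in\mathcal R$ is at most $C\exp[-c\{\eta(x)-1/2\}^2/\tau^2]$. By (A.3), the surface measures on the level sets of $\eta$ in $\mathcal R$ vary continuously near the level $1/2$. The coarea formula with $\eta=1/2+\tau u$, followed by dominated convergence, gives

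$$\tau^{-2}\mathcal E(\hat C_n)\to\int_{\mathcal S}\frac{f}{\|\nabla\eta\|}\int_{\mathbb R}2|u|\,\mathbb P\{u(u+G_{x_0})<0\}\,du\,d\mathrm{Vol}^{d-1}(x_0).$$

The inner integral equals $\mathbb EG_{x_0}^2$, so the limit is $\gamma(K,t)$. ∎

### Proof of Theorem 3

**Lemma 6.** *Let $\Xi_j$ be random closed sets such that, for each $y$, the total variation distance between the laws of $\Xi_j$ and $\Xi_j+y$ tends to zero. Put $\rho_j=\mathrm{dist}(0,\Xi_j)$. Suppose that*

$$\limsup_j\mathbb E\phi(\rho_j)\le\Big\{V_0\int\phi(\|v\|)^2dv\Big\}^{1/2},\qquad\limsup_j\mathbb E\min(\rho_j^2,T)\le M_0$$

*for all continuous, compactly supported $\phi\ge0$ and all $T>0$. Then some stationary random closed set has a kernel $K$ with $V(K)\le V_0$ and $M(K)\le M_0$.*

*Proof.* The closed subsets of $\mathbb R^d$ form a compact metrisable space in the Fell topology. Translations are continuous, as is the map $\mathrm{dist}(0,\cdot)$ into $[0,\infty]$. A subsequential limit in law is therefore stationary and satisfies both bounds. The second bound makes its distance from the origin finite, with second moment at most $M_0$. The first bound and the Riesz representation theorem provide $K$. ∎

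*Part (a).* Let $\Xi$ have kernel $K$ with $\kappa(K)<\kappa$, and put $\rho=\mathrm{dist}(0,\Xi)$. By Theorem 1, it suffices to approximate $\Xi$ by a net.

Take a uniformly shifted grid of cubes of side $\delta$, and let $\Xi_\delta$ consist of the centres of the cubes that meet $\Xi$. Put $\delta'=\sqrt d\,\delta$. The distance from the origin changes by at most $\delta'$, so the kernel $K_\delta$ satisfies $M(K_\delta)\to M(K)$.

As in Step 3 above, $K_\delta$ is radially nonincreasing and bounded by the intensity, which is at most $\delta^{-d}\mathbb P(\rho\le\delta')$. By Cauchy–Schwarz,

$$\int_{B(0,\delta')}K_\delta^2\le C\int_{B(0,\delta')}K^2\to0.$$

For $\|v\|\ge\delta'$, monotonicity gives $K_\delta(v)\le\mathbb P(\rho\le2\|v\|)/(a_d\|v\|^d)$, and this bound is square integrable by Hardy's inequality. Weakly convergent monotone densities converge almost everywhere, so $V(K_\delta)\to V(K)$.

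Finally, add an independent, uniformly shifted copy of $L\mathbb Z^d$, and make the union isotropic. The result is a net. Its kernel is at most the sum of the two kernels, so $V^{1/2}$ increases by at most $L^{-d/2}$, while $M$ does not increase. Now take $\delta$ small and $L$ large.

*Part (b).* We average over translates of one regression function and apply Lemma 6 to the resample as seen from a random point.

*Step 1: The family.* Fix $0<\varepsilon<1/(10d)$; constants may depend on $\varepsilon$. Let $X$ be uniform on $[-\frac12,\frac12]^d$, let $\mathcal R=B(0,2/5)$, and let

$$\eta_z(x)=\tfrac12+\varepsilon(\|x-z\|^2-\varepsilon^2),\qquad z\in B(0,1/5).$$

Then $|\eta_z-1/2|\le\varepsilon d$, and (A.1)–(A.3) hold. We have $B_1=A/4$ and $B_2=A\varepsilon^2$, where $A=da_d\varepsilon^{d-3}/2$. Define $\gamma^*$ by $\tau^{-2}\mathcal E(\hat C_n^*)\to A\gamma^*$. By the definition of $\kappa_d$, every kernel of a stationary set satisfies

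$$V(K)/4+\varepsilon^2M(K)^2\ge\kappa_d\gamma^*.\tag{6}$$

Suppose that some sequence of schemes has upper limiting ratio at most $\kappa$ for every $z$. For fixed $L$, the part of the regret coming from $\{|\eta_z-1/2|\le L\tau\}$ is $O(\tau^2)$, uniformly in $z$. By the reverse Fatou lemma, its average over $z$ is at most $\{\kappa A\gamma^*+o(1)\}\tau^2$. The same then holds for some $L=L_n\to\infty$ with $L_n\tau\to0$.

Restrict $x$ to $B(0,1/5-2\varepsilon)$. Write $z=x-r(u)\omega$, where $\|\omega\|=1$ and $r(u)=(\varepsilon^2+u/\varepsilon)^{1/2}$, so that $\eta_z(x)=1/2+u$. For $|u|\le L_n\tau$ we have $dz=\{A+o(1)\}\,du\,d\omega$, where $d\omega$ is the uniform probability measure. Define

$$J(\omega)=\tau^{-2}\int_{|u|\le L_n\tau}2|u|\;\mathbb P_z\big[u\{S_n(x)-\tfrac12\}<0\bigm|X_1,\dots,X_n\big]\,du.$$

Taking $x$ and $\omega$ uniform and independent of the data, we obtain

$$\limsup\mathbb EJ(\omega)\le\Gamma_0:=\kappa\gamma^*/(1-10\varepsilon)^d.\tag{7}$$

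*Step 2: A bound for arbitrary weights.* Fix $x$ and the features. The weights do not depend on $z$. Put

$$s^2=\sum W_i^2,\qquad m=\sum W_i\|X_i-x\|^2,\qquad\nu=\sum W_i(X_i-x),$$

and $\Lambda=(1-4\varepsilon^2d^2)s^2/4+\varepsilon^2m^2$. We claim that for each $T$,

$$\tfrac12\{J(\omega)+J(-\omega)\}\ge\min(\Lambda/\tau^2,T)-o(1),\tag{8}$$

uniformly in $x$, $\omega$, the features and the weights.

Couple the labels for all $z$ by setting $Y_i=1_{\{U_i\le\eta_z(X_i)\}}$, with independent uniform $U_i$. Let $G_\omega(u)=S_n(x)-\eta_z(x)$. Its mean is $\varepsilon\{m+2r(u)\omega\cdot\nu\}$, and its variance is at least $(1-4\varepsilon^2d^2)s^2/4$. Hence

$$\sigma^2:=\tfrac12\{\mathbb EG_\omega(0)^2+\mathbb EG_{-\omega}(0)^2\}\ge\Lambda+4\varepsilon^4(\omega\cdot\nu)^2.$$

Under the coupling, each label changes with probability $O(|u|)$ between $0$ and $u$. Therefore

$$\mathbb E\{G_{\pm\omega}(u)-G_{\pm\omega}(0)\}^2\le C|u|\sigma^2,\qquad\mathbb EG_{\pm\omega}(0)^4\le C\sigma^4.$$

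Take any sequence of configurations. Pass to a subsequence along which $\sigma/\tau\to\ell\in[0,\infty]$ and $G_{\pm\omega}(0)/\sigma$ converge in law to variables $G_\pm$. The fourth moment bound gives $\mathbb EG_+^2+\mathbb EG_-^2=2$. For fixed $v$, the variables $G_{\pm\omega}(\tau v)/\sigma$ have the same limits. If $\ell>0$, the portmanteau theorem and Fatou's lemma yield

$$\liminf J(\pm\omega)\ge\int2|v|\,\mathbb P\{\mathrm{sgn}(v)G_\pm<-|v|/\ell\}\,dv=\ell^2\,\mathbb EG_\pm^2,$$

with $\infty\cdot0=0$. Thus, in all cases, the left side of (8) has lower limit at least $\ell^2$. Since $\sigma^2\ge\Lambda$, this proves (8).

*Step 3: A stationary limit.* By (7) and (8), $\mathbb E\min(\Lambda/\tau^2,T_n)\le\Gamma_0+o(1)$ for some $T_n\to\infty$. The event $H=\{\Lambda\le T_n\tau^2\}$ therefore has probability tending to one. Along a subsequence, $\mathbb E(s^21_H)/\tau^2\to V_0$ and $\mathbb E(m1_H)/\tau\to M_0$. By Jensen's inequality,

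$$(1-4\varepsilon^2d^2)V_0/4+\varepsilon^2M_0^2\le\Gamma_0.$$

Let $\Xi_n$ be the set of resampled features, translated by $-x$ and multiplied by $\tau^{-1/2}$. Since $x$ is uniform on a fixed ball and independent of the resample, $\Xi_n$ satisfies the invariance condition of Lemma 6. By Cauchy–Schwarz,

$$\mathbb E\phi(\rho_n)=\mathbb E\sum_iW_i\,\phi\Big(\frac{\|X_i-x\|}{\sqrt\tau}\Big)\le\Big\{\mathbb E(s^21_H)\;n\tau^{d/2}\int\phi(\|v\|)^2dv\Big\}^{1/2}+o(1),$$

and $n\tau^{d/2}=\tau^{-2}$. Also $\mathbb E\min(\rho_n^2,T)\le\mathbb E(m1_H)/\tau+o(1)$. Lemma 6 and (6) now give

$$\kappa\ge(1-4\varepsilon^2d^2)(1-10\varepsilon)^d\kappa_d.$$

This is false when $\varepsilon$ is small enough, depending only on $\kappa$ and $d$. ∎

### Proof of Theorem 4

We first recall the classical optimality of $K^*$ [cf. Epanechnikov (1969)]. Scale a density $K$ so that $M(K)=M(K^*)$. Then

$$\int K^*(K-K^*)=K^*(0)\int(\|v\|^2-1)_+K(v)\,dv\ge0,$$

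so $V(K)\ge V(K^*)+\int(K-K^*)^2$. Hence $\kappa_d\ge1$, and the grids of Section 2 settle the case $d\le2$.

Lemma 6, applied to a minimising sequence scaled in this way, shows that $\kappa_d$ is attained. It therefore remains to show that, for $d\ge3$, no stationary $\Xi$ has kernel $K^*$. Suppose that one does, and put $\rho=\mathrm{dist}(0,\Xi)$. Then

$$\mathbb P(\rho\le r)=K^*(0)a_dr^d\Big(1-\frac{dr^2}{d+2}\Big)\quad(r\le1),\qquad\mathbb P(\rho>1-\varepsilon)\sim\frac{d(d+2)}2\varepsilon^2.\tag{9}$$

We shall contradict the second relation by showing that $\mathbb P(\rho>1-\varepsilon)=o(\varepsilon^2)$. Below, $|\cdot|$ denotes volume in the appropriate dimension, $Q=[0,1)^d$, and $Q'$ is the set of points within distance 2 of $Q$.

*Step 1: Few points are crowded.* For bounded open $O$,

$$\#(\Xi\cap O)\le\liminf_{r\to0}\frac{|\{y\in O:\mathrm{dist}(y,\Xi)\le r\}|}{a_dr^d}.$$

By Fatou's lemma and (9), $\Xi$ is a point process of intensity $\lambda\le K^*(0)$. Almost surely $\mathrm{dist}(\cdot,\Xi)\le1$ everywhere. So the Voronoi cell $C_p$ of each $p\in\Xi$ is a polytope in $B(p,1)$, and the distance $\delta_p$ from $p$ to $\Xi\setminus\{p\}$ is at most 2. By stationarity,

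$$\mathbb P(\rho\in I)=\mathbb E\sum_{p\in\Xi\cap Q}|\{y\in C_p:\|y-p\|\in I\}|.\tag{10}$$

Let $\lambda(r)$ be the intensity of the points with $\delta_p\le r$. The cell of such a point misses a fixed fraction $c$ of $B(p,r)$. Hence $\mathbb P(\rho\le r)\le a_dr^d\{\lambda-c\lambda(r)\}$, and (9) gives

$$\lambda(r)\le Cr^2.\tag{11}$$

*Step 2: Reduction to facets.* Write $q\sim p$ if $C_p$ and $C_q$ share a facet $F=F_{pq}$. Put

$$\ell_{pq}=\|p-q\|,\qquad F^\varepsilon=\{y\in F:\|y-p\|>1-\varepsilon\},\qquad T_{pq}(\varepsilon)=\ell_{pq}|F^\varepsilon|/\varepsilon.$$

Decompose $C_p$ into pyramids with apex $p$. The part of the pyramid over $F$ lying outside $B(p,1-\varepsilon)$ is contained in $\{p+a(y-p):y\in F^\varepsilon,\ 1-\varepsilon\le a\le1\}$. This set has volume at most $\varepsilon\ell_{pq}|F^\varepsilon|$. By (10),

$$\varepsilon^{-2}\,\mathbb P(\rho>1-\varepsilon)\le\mathbb E\sum_{p\in\Xi\cap Q}\sum_{q\sim p}T_{pq}(\varepsilon).$$

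Each term tends to zero. To see this, write $y\in F^\varepsilon$ as a convex combination $\sum\alpha_iv_i$ of the vertices of $F$. Then

$$\sum_{i<j}\alpha_i\alpha_j\|v_i-v_j\|^2=\sum_i\alpha_i\|v_i-p\|^2-\|y-p\|^2\le2\varepsilon.$$

Thus $1-\max\alpha_i\le1-\sum\alpha_i^2=O(\varepsilon)$, with a constant depending on $F$. So $y$ is within $O(\varepsilon)$ of a vertex, and $|F^\varepsilon|=O(\varepsilon^{d-1})=o(\varepsilon)$. By dominated convergence, it now suffices to prove that

$$\mathbb E\sum_{p\in\Xi\cap Q}\sum_{q\sim p}\sup_\varepsilon T_{pq}(\varepsilon)<\infty.\tag{12}$$

The facet $F$ lies in the $(d-1)$-dimensional ball with centre $(p+q)/2$ and radius $r=(1-\ell_{pq}^2/4)^{1/2}$. The set $F^\varepsilon$ lies in the shell of this ball with squared inner radius $(r^2-2\varepsilon)_+$. Since $d\ge3$, the shell has volume at most $C\varepsilon r^{d-3}$. Its width is at most $2\varepsilon/r$, so $F^\varepsilon$ is within that distance of the relative boundary $\partial F$. As $F$ is convex,

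$$T_{pq}(\varepsilon)\le C\ell_{pq}\min\{r^{d-3},\,|\partial F_{pq}|/r\}.\tag{13}$$

*Step 3: The case $d\ge4$.* We first prove the deterministic inequality

$$\sum_{p\in\Xi\cap Q}\sum_{q\sim p}\ell_{pq}\,\delta_p\delta_q\,|\partial F_{pq}|\le C.\tag{14}$$

Let $G$ be a $(d-2)$-dimensional face of $F_{pq}$. The points of $\Xi$ nearest to its relative interior are the vertices of the dual Delaunay polygon $\Pi_G$. This polygon is orthogonal to $G$, is inscribed in a circle of radius at most 1, and has $pq$ as a side.

Let $w$ be the other vertex adjacent to $q$. The area of a triangle is the product of its sides divided by four times its circumradius, so the triangle $pqw$ has area at least $\ell_{pq}\delta_p\delta_q/4$. As $(p,q)$ runs over the directed sides, these triangles cover almost every point of $\Pi_G$ at most six times. The left side of (14) is therefore at most $24\sum_G|G||\Pi_G|$, summed over the faces that occur.

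By orthogonality, $|G||\Pi_G|$ is the volume of the Minkowski sum $\mathrm{relint}(G)+\Pi_G$. Up to scale, these sums are cells of the mixed complex of Edelsbrunner (1999), and they are disjoint. Indeed, if $u$ and $u'$ are points of $\Xi$ nearest to $y$ and $y'$, then $(y-y')\cdot(u-u')\ge0$, and this extends to convex combinations of nearest points. So $y+u=y'+u'$ forces $y=y'$. The sums all lie in a fixed bounded set, which proves (14).

Bounding the minimum in (13) by the geometric mean gives

$$T_{pq}(\varepsilon)\le C\ell_{pq}\,r^{(d-4)/2}|\partial F_{pq}|^{1/2}\le C(\ell_{pq}|\partial F_{pq}|)^{1/2}.$$

By Cauchy–Schwarz and (14), the double sum in (12) is at most

$$C\Big(\sum_{p,q\in\Xi\cap Q'}\frac1{\delta_p\delta_q}\Big)^{1/2}=C\sum_{p\in\Xi\cap Q'}\frac1{\delta_p}.$$

This has finite mean by (11).

*Step 4: The case $d=3$.* Here (13) gives $T_{pq}(\varepsilon)\le C$, so it suffices to bound the expected number of pairs $p\sim q$ in $Q'$. We use the main theorem of Erickson (2005): *if the ratio of the largest to the smallest interpoint distance in a finite subset of $\mathbb R^3$ is $\Delta$, then its Delaunay triangulation has $O(\Delta^3)$ edges.*

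For $j\ge0$, let $\Xi_j=\{p\in\Xi\cap Q':2^{-j}<\delta_p\le2^{1-j}\}$ and $N_j=\#\Xi_j$. Packing gives $N_j\le C8^j$, and (11) gives $\mathbb EN_j\le C4^{-j}$.

For $i\le j$, let $E_{ij}$ count the pairs $p\sim q$ with $p\in\Xi_i$ and $q\in\Xi_j$. Such pairs still share a facet in the Voronoi diagram of $\Xi_i\cup\Xi_j$, even after a small perturbation into general position. This set has $\Delta\le C2^j$, so $E_{ij}\le\min(C8^j,N_iN_j)$. We deduce the two bounds

$$\mathbb EE_{ij}\le C8^{j/2}(\mathbb EN_i\,\mathbb EN_j)^{1/2}\le C2^{j/2-i},\qquad\mathbb EE_{ij}\le C8^i\,\mathbb EN_j\le C2^{3i-2j}.$$

Their geometric mean with weights $3/4$ and $1/4$ is $C2^{-j/8}$, which is summable over $0\le i\le j$. This proves (12) and completes the proof. ∎

### Proof of Proposition 5

Put $\theta=2/d$, and rescale $q$ so that the best point mass is at 1. Then (3.1) is a positive multiple of

$$\mathbb E\frac{qq'}{q+q'}+\frac{(\mathbb Eq^{-\theta})^2}{4\theta}.$$

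The first term equals $\int_0^\infty(\mathbb E\,qe^{-qu})^2du$, so this expression is convex in $\mu$. The point mass at 1 is therefore optimal if and only if the directional derivative towards every other point mass is nonnegative. Towards the point mass at $q$, that derivative is

$$D_\theta(q)=\frac{q-1}{q+1}-\frac12\int_1^qu^{-1-\theta}\,du.$$

For every $q>0$ it is nondecreasing in $\theta$, and $D_{1/2}(q)=q^{-1/2}-2/(q+1)\ge0$. This proves optimality for $d\le4$. For $d\ge5$, we have $D_\theta(q)\to1-d/4<0$ as $q\to\infty$. ∎

## References

Biau, G., Cérou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *J. Mach. Learn. Res.* **11** 687–712.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

Breiman, L. (1996). Bagging predictors. *Mach. Learn.* **24** 123–140.

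Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* **119** 297–307.

Duan, J., Qiao, X. and Cheng, G. (2018). Distributed nearest neighbor classification. arXiv:1812.05005.

Edelsbrunner, H. (1999). Deformable smooth surface design. *Discrete Comput. Geom.* **21** 87–115.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

Erickson, J. (2005). Dense point sets have sparse Delaunay triangulations or "…but not too nasty". *Discrete Comput. Geom.* **33** 83–115.

Hall, P. and Samworth, R. J. (2005). Properties of bagged nearest neighbour classifiers. *J. R. Stat. Soc. Ser. B* **67** 363–379.

Hofmeyr, D. P. (2025). Bags of projected nearest neighbours: competitors to random forests? arXiv:2503.09651.

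Lachièze-Rey, R. and Molchanov, I. (2015). Regularity conditions in the realisability problem with applications to point processes and random closed sets. *Ann. Appl. Probab.* **25** 116–149.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *Adv. Neural Inf. Process. Syst.* **20**.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* **40** 2733–2763.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer, Berlin.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Trans. Inform. Theory* **62** 1485–1500.

Sun, W., Qiao, X. and Cheng, G. (2016). Stabilized nearest neighbor classifier and its statistical properties. *J. Amer. Statist. Assoc.* **111** 1254–1265.

Xue, L. and Kpotufe, S. (2018). Achieving the time of 1-NN, but the accuracy of $k$-NN. *Proc. AISTATS*. arXiv:1712.02369.
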